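\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Multi-Round Coded Distributed Computing with Few Files: A Reed--Muller Design and the Limits of Coded Multicasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cascaded coded distributed computing evaluates each Reduce function at several nodes so that the next MapReduce round can be coded too. Designs with few files, such as the hypercube of Woolsey, Chen and Ji, have been analyzed one round at a time. We ask how much coding gain can be kept over many rounds with at most $N$ files and functions per round. Results stay where they are computed, and each of the $K$ nodes holds at most a fraction $r/K\le 1/2$ of the files. Write $N=(K/r)^\rho$. We prove three results. 1) Suppose the shuffle uses disjoint groups of intermediate values that their receivers decode in full, as the hypercube scheme does. For $\rho\ge2$, with enough nodes and long intermediate values, the best gain is $\Theta(\log\rho)$. The number of files is thus doubly exponential in the gain. 2) If the groups may overlap, the gain is $O(\min\{\rho,\sqrt{\log N/\log\log N}\})$. 3) For $r\ge K^{2/3}$, a Reed--Muller shuffle on a ternary hypercube has gain $\Omega(\sqrt{\log K/\log\log K})$ with $N\le K$. Hence, for $r=K^{1-\alpha}$ with fixed $0<\alpha\le1/3$, linearly many files give an unbounded gain, while fully decoded groups give a bounded gain with any polynomial number of files. No shuffle has gain above $O(\log N)$.
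\end{abstract}

\section{Introduction}

Coded distributed computing \cite{li} lowers the traffic of a MapReduce job by repeating computations. When each input file is mapped at $r$ of the $K$ nodes, a single transmission can serve $r$ nodes, and the communication load drops by that factor. Many jobs consist of several rounds, each taking the results of the previous one as its input. For such jobs, Li {\em et al.} \cite{li} introduced the cascaded model, in which each output function is computed at $s$ nodes. The next round then starts with replicated files.

The scheme of \cite{li} needs $N=\binom Kr$ files and $Q=\binom Ks$ functions. Woolsey, Chen and Ji \cite{wcj} reduced these numbers to $(K/r)^r$ and $(K/s)^s$, for $s=1$ and $s=r$, with a hypercube design. For $s=r$ they place the functions exactly as they place the files, so that the design can be repeated. Behind this choice is the aim of keeping a large coding gain through a long computation while using few files. There are two obstacles. First, a round with $s=r$ saves at most a factor of two (Proposition~\ref{prop:any}), so the replication has to change from round to round. Second, every assignment must work twice: as the demands of one round and as the side information of the next. Good single-round designs need not fit together.

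Several related problems have been studied. In \cite{multistage}, Li {\em et al.} applied their scheme to multistage dataflows with a separate computation load for each stage, which retains the binomial number of files. The hypercube was extended to general networks in \cite{wcj2}. Cascaded schemes with far fewer files and functions were obtained from block designs and related structures in \cite{cheng,sharper,zhang}. These works optimize a single round. In coded caching, the distance-based graphs of Alon, Moitra and Sudakov \cite{ams} give large gains with linearly many subfiles \cite{std}, again for a single delivery. We know of no earlier bound on the number of files needed to sustain a gain over many rounds.

{\em Contributions:} We study this number in the cascaded model, with each node holding at most a fraction $r/K\le1/2$ of the files. First, for $r\ge K^{2/3}$, we construct a scheme with $N=Q\le K$ whose average load per round is $O(\sqrt{\log\log K/\log K})$. It sends Reed--Muller checks, from which a receiver recovers what it needs without decoding the interference. Second, we show that this departure from coded multicasting is necessary. If receivers decode whole groups of intermediate values, a large gain $g$ requires $(K/r)^{\Omega(g)}$ files. Third, we determine the optimal order for disjoint groups, the method of \cite{li,wcj}. Given enough nodes and long intermediate values, $(K/r)^{2^{\Theta(g)}}$ files are necessary and sufficient. The converse rests on an information inequality which shows that mutual information decays geometrically across rounds. For unrestricted shuffles, a roughly quadratic gap remains between our gain and the upper bound $O(\log N)$.

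\section{Network Model and Problem Formulation}

We repeat the model of \cite{li,wcj} over rounds $t=1,2,\ldots$ on the nodes $[K]=\{1,\ldots,K\}$. Round $t$ has $N_{t-1}$ input files and $N_t$ output functions. The result of function $u$ of round $t$ is file $u$ of round $t+1$, and we call it {\em item $u$ of layer $t$}. Layer $0$ consists of the original files. Item $u$ of layer $t$ is held by a nonempty set $\Sc_t(u)\subseteq[K]$. For $t\ge1$ these are the nodes that compute it: results are not forwarded.

Let $p_t(k)$ be the fraction of layer $t$ held by node $k$. The layers may be designed freely, subject to
\begin{equation}
N_t\le N,\qquad p_t(k)\le\mu=\frac rK\le\frac12
\end{equation}
for all $t$ and $k$. Thus $N$ bounds both the number of files and the number of functions, and the computation load is at most $r$ in every round. Since each item is held somewhere, $N\ge1/\mu$. We put
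\begin{equation}
\rho=\frac{\ln N}{\ln(1/\mu)}\ge1,\quad\text{so that}\quad N=(K/r)^\rho .
\end{equation}
The design of \cite{wcj} has $\rho=r$.

Round $t$ has one intermediate value (IV) $v_{q,n}$ of $T$ bits for each function $q$ and file $n$. In the Map phase, the nodes in $\Sc_{t-1}(n)$ compute $v_{q,n}$ for all $q$. The other nodes {\em lack} these IVs. In the Shuffle phase, each node broadcasts a fixed-length function of the IVs it has just computed. In the Reduce phase, the nodes in $\Sc_t(q)$ must recover $v_{q,n}$ for all $n$, whatever the values of the IVs are. The load $L_t$ is the number of broadcast bits divided by $N_tN_{t-1}T$. The {\em communication load} of the scheme is
\begin{equation}
L=\limsup_{M\to\infty}\frac1M\sum_{t=1}^M L_t .
\end{equation}
Uncoded shuffling has load between $1-\mu$ and $1$, so we call $1/L$ the {\em gain}.

\begin{definition}\label{def:mc}
A scheme is a {\em multicast scheme} if every round has the following form. There are sets $\Gamma_1,\Gamma_2,\ldots$ of IV bits, called groups. The broadcast is divided into strings, and string $z$ is a function of $\Gamma_z$ of length $\ell_z$. Whenever a node needs a bit that it lacks, there is a group $\Gamma_z$ containing this bit that the node decodes in full from string $z$ and its own IVs. The scheme is a {\em disjoint multicast scheme} if the groups of each round are pairwise disjoint. \hfill$\square$
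\end{definition}

Disjoint multicast is known in index coding as partition multicast \cite{tdn}. The shuffles of \cite{li,wcj} are of this kind: they partition the IVs so that a node that needs a missing bit of a group needs all of its missing bits. Any scheme in which receivers obtain each packet from one XOR, by cancelling packets they have mapped, is a multicast scheme. This covers delivery by placement delivery arrays \cite{pda}. By counting,
\begin{equation}\label{eq:count}
\text{a node that decodes $\Gamma_z$ lacks at most $\ell_z$ of its bits.}
\end{equation}
Information is measured in nats. All implied constants, and the constants $c>0$, are absolute.

\section{Reed--Muller Hypercube Approach}\label{sec:rm}

We label the nodes and the items of every layer by the points of $\{0,1,2\}^d$. Node $k$ and item $u$ {\em clash} at coordinate $i$ if $k_i=u_i$. In a layer with {\em threshold} $\tau$, a node holds the items with which it has at most $\tau$ clashes. We will see that a round is cheap if it lowers the threshold by somewhat more than $\sqrt d$. Since the threshold can start at a constant fraction of $d$, many cheap rounds can follow each other.

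\subsection{An Example (5-Dimensional)}

Let $d=5$, so that $K=N=Q=243$, and let the threshold fall from $1$ to $0$. Each file is mapped by $112$ nodes and each function is computed by $32$. For $y\in\F_2^4$ with complement $\bar y$, put $f(y)=v_{(y,0),(\bar y,0)}$. Node $22222$ has all $16$ of these IVs.

A node that needs $f(y)$ has no clash with $(y,0)$. It therefore holds the file $(y,0)$ and the four files $(y+e_i,0)$, where $e_i$ is the $i$th unit vector. So it knows every term but the first in
\[
f(y)\oplus f(\bar y)\oplus\bigoplus_{i=1}^4 f(\bar y+e_i).
\]
These $16$ sums span a space of dimension $6$. (They are the checks of a known storage code \cite{bz}.) Six transmissions therefore serve all receivers. Node $11112$, for instance, lacks $11$ of the $16$ IVs. It cannot decode them all, but it recovers the one that it needs.

\subsection{General Scheme}

Fix positive integers $D$ and $m$. The thresholds of the layers run periodically through
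\[
(m-1)D,\ (m-2)D,\ \ldots,\ D,\ 0 .
\]
In the round that returns from $0$ to $(m-1)D$, every IV is broadcast uncoded. The other rounds lower the threshold from $\tau+D$ to $\tau$, and we now describe them.

Suppose $q$ and $n$ differ in $\gamma$ coordinates. For $y\in\F_2^\gamma$, obtain $(q^y,n^y)$ from $(q,n)$ by exchanging the entries of $q$ and $n$ in the differing coordinates selected by $y$. The $2^\gamma$ resulting IVs form a {\em box}. The boxes partition the IVs; this is the grouping used in \cite{wcj}. Fix one pair $(q,n)$ in each box and write $f(y)=v_{q^y,n^y}$. Note that $n^{\bar y}=q^y$.

Define the commuting operators $\Delta_if(y)=f(y)\oplus f(y+e_i)$, their products $\Delta_A=\prod_{i\in A}\Delta_i$, and
\begin{equation}
G=\sum_{A\subseteq[\gamma],\ |A|>D}\Delta_A .
\end{equation}
We view $G$ as a $2^\gamma\times2^\gamma$ matrix over $\F_2$, applied bitwise.

\begin{itemize}
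\item {\bf Map Phase:} Each node computes all IVs of its files.

\item {\bf Shuffle Phase:} For each box, choose a node $k$ with $k_i\notin\{q_i,n_i\}$ for all $i$. It exists because the alphabet has three letters. It clashes with no file of the box, so it knows $f$. It broadcasts the entries of $Gf$ that belong to a row basis of $G$. Every node then knows all of $Gf$.

\item {\bf Reduce Phase:} The operator $\sum_A\Delta_A=\prod_i(\mathrm{Id}+\Delta_i)$ is the shift by the all-ones vector. Hence
\begin{equation}\label{eq:dec}
f(y)=(Gf)(\bar y)\oplus\bigoplus_{|A|\le D}(\Delta_Af)(\bar y).
\end{equation}
The last sum involves only values $f(\bar y+e)$ with $e$ of weight at most $D$. Their files differ from $q^y$ in at most $D$ coordinates. A node that needs $f(y)$ has at most $\tau$ clashes with $q^y$, and so at most $\tau+D$ with each of these files. It holds them all and evaluates (\ref{eq:dec}).
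\end{itemize}

\subsection{Achievable Computation and Communication Load}

\begin{theorem}\label{thm:rm}
Let $d,D,m$ be positive integers and $K=N=Q=3^d$. If
\begin{equation}\label{eq:store}
\Pr\{\mathrm{Bin}(d,1/3)\le(m-1)D\}\le\mu ,
\end{equation}
then the scheme above is feasible for every $T$, sends only XORs of whole IVs, and has
\begin{equation}
L\le\frac1m+2\exp\Big(-\frac{D^2}{2d}\Big).
\end{equation}
\hfill$\square$
\end{theorem}

The rank estimate below is the degree-splitting argument of Croot, Lev and Pach \cite{clp}. Dvir and Edelman \cite{de} used that argument to write matrices indexed by sums of vectors as sparse plus low rank.

\begin{IEEEproof}
The number of clashes between a fixed node and a uniform item is $\mathrm{Bin}(d,1/3)$, so (\ref{eq:store}) gives $p_t(k)\le\mu$.

If $\gamma\le D$, then $G=0$. Otherwise, use the basis of multilinear monomials in $y_1,\ldots,y_\gamma$. Each $\Delta_i$ lowers the degree, so $G$ lowers it by more than $D$. Monomials of degree below $(\gamma+D)/2$ are therefore mapped into the span of those of degree below $(\gamma-D)/2$. Each remaining monomial adds at most one to the rank. By Hoeffding's inequality,
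\[
\frac{\operatorname{rank}G}{2^\gamma}\le\Pr\Big\{\Big|\mathrm{Bin}(\gamma,\tfrac12)-\frac\gamma2\Big|\ge\frac D2\Big\}\le2e^{-D^2/(2d)} .
\]
This bounds the load of each coded round. One round in $m$ is uncoded and has load $1$.
\end{IEEEproof}

\begin{corollary}\label{cor:rm}
For all sufficiently large $K$ and all $K^{2/3}\le r\le K/2$, the load
\begin{equation}
L=O\Bigg(\sqrt{\frac{\log\log K}{\log K}}\Bigg)
\end{equation}
is achievable with $N=Q\le K$. \hfill$\square$
\end{corollary}

\begin{IEEEproof}
Use $3^d$ of the nodes, where $d=\lfloor\log_3K\rfloor$. Take $D=\lceil\sqrt{d\ln d}\,\rceil$ and $m=\lfloor d/(200D)\rfloor+1$. The binary divergence of $1/200$ from $1/3$ exceeds $0.377$, while $(\ln3)/3<0.367$. By the Chernoff bound, the left side of (\ref{eq:store}) is at most $e^{-0.377d}$, which is at most $K^{-1/3}\le\mu$ for large $K$. Theorem~\ref{thm:rm} gives $L\le200D/d+2/\sqrt d$.
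\end{IEEEproof}

\section{Multicast Hypercube Approach}\label{sec:mc}

The same lattice supports a disjoint multicast scheme, which will turn out to be order-optimal in its class. As in the distance-based construction of \cite{ams}, it uses the fact that a random mixture of two words agrees with each of them in many places. Each round uses a fresh partition of the coordinates, so that it loses only a constant factor of this agreement.

\subsection{General Scheme}

Fix $m\ge2$, put $w=4\lceil2\ln m\rceil$, and choose maps $\lambda_1,\ldots,\lambda_{m-1}:[d]\to[w]$. In a layer of {\em height} $j$, node $k$ holds item $u$ if there are sets $J_1,\ldots,J_j\subseteq[w]$, each of size $w/4$, such that $k$ and $u$ have no clash in
\[
\lambda_1^{-1}(J_1)\cap\cdots\cap\lambda_j^{-1}(J_j).
\]
At height $0$ this means no clash at all. The heights run periodically through $m-1,\ldots,1,0$, and the returning round is uncoded. A round from height $j$ to height $j-1$ works as follows.

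\begin{itemize}
\item {\bf Map Phase:} Each node computes all IVs of its files.

\item {\bf Shuffle Phase:} For $J\subseteq[w]$, obtain $(q^J,n^J)$ by exchanging the entries of $q$ and $n$ on $\lambda_j^{-1}(J)$. The groups are the orbits under these exchanges. Each lies in a box, so the node chosen in Section~\ref{sec:rm} knows all of it. For a group of $\nu\le2^w$ IVs, this node sends $\lfloor\nu/m\rfloor$ Reed--Solomon checks over $\F_{2^T}$. This is possible when $T\ge w$.

\item {\bf Reduce Phase:} Suppose $k$ computes $q$, as witnessed by $J_1,\ldots,J_{j-1}$. The file $n^J$ agrees with $q$ on $\lambda_j^{-1}(J)$. If $|J|\ge w/4$, we can take $J_j\subseteq J$, so $k$ holds $n^J$. A uniform $J$ gives a uniform member of the group, and $\Pr\{|J|<w/4\}\le e^{-w/8}\le1/m$. So $k$ lacks at most $\lfloor\nu/m\rfloor$ IVs of the group and decodes them all.
\end{itemize}

\subsection{Achievable Computation and Communication Load}

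\begin{theorem}\label{thm:ach}
If $\rho\ge2$, $K\ge N$ and $T$ is sufficiently large, then some disjoint multicast scheme has $L=O(1/\log\rho)$. \hfill$\square$
\end{theorem}

\begin{IEEEproof}
The scheme above has $L\le2/m$. A node holds the most items at height $m-1$, so it suffices to check that layer. Choose all values $\lambda_j(i)$ independently and uniformly, fix a node, and draw a uniform item. For fixed $J_1,\ldots,J_{m-1}$, each coordinate is independently a clash inside the intersection with probability $4^{1-m}/3\ge4^{-m}$. A union bound shows that the node holds the item with probability at most $2^{wm}\exp(-d4^{-m})$. Some choice of the maps attains this bound, and all nodes hold the same fraction. Since $\mu\le1/2$, this fraction is at most $\mu$ if
\[
d\ge4^m(wm+1)\ln(1/\mu).
\]
With $d=\lfloor\log_3N\rfloor$, we can take $m=\Theta(\log\rho)$ once $\rho$ exceeds a constant. For smaller $\rho$, use $\lceil1/\mu\rceil$ items on separate nodes and no coding.
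\end{IEEEproof}

\section{Performance Analysis and Discussion}

\subsection{The Requirement of $N$ and $Q$}

Fix $\mu$ and a large target gain $g$, and suppose that enough nodes are available. For one round with $s=1$, the hypercube of \cite{wcj} needs $\ln N=O(g\ln(1/\mu))$. To keep the gain over many rounds, the scheme of Section~\ref{sec:mc} uses
\begin{equation}
\ln N=\ln Q=2^{O(g)}\ln(1/\mu).
\end{equation}
By Corollary~\ref{cor:rm}, the Reed--Muller scheme uses only
\begin{equation}
\ln N=\ln Q\le 3\ln(1/\mu)+O(g^2\ln g).
\end{equation}
In particular, the exponent of $K/r$ no longer depends on the gain.

\subsection{Optimality}

The following converses hold for every $K$, every $T$ and every choice of layers. They are proved in the appendices. The first follows from the standard node-ordering bound \cite{li,bbjk}.

\begin{proposition}\label{prop:any}
Consider an arbitrary scheme.
\begin{enumerate}
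\item If all items of layers $t-1$ and $t$ are held by the same number of nodes, then $L_t\ge(1-\mu)/2$.
\item $L\ge1/(48(\log_2N+1))$. \hfill$\square$
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:mc}
For $N\ge16$, every multicast scheme has
\begin{equation}
L\ge c\,\max\Bigg\{\frac1\rho,\ \sqrt{\frac{\ln\ln N}{\ln N}}\Bigg\}.
\end{equation}
\hfill$\square$
\end{theorem}

\begin{theorem}\label{thm:dis}
For $\rho\ge2$, every disjoint multicast scheme has $L\ge c/\ln\rho$. Hence, under the assumptions of Theorem~\ref{thm:ach}, the optimal load of such schemes is $\Theta(1/\log\rho)$. \hfill$\square$
\end{theorem}

The second term in Theorem~\ref{thm:mc} shows that no multicast scheme with $N\le K$ improves on Corollary~\ref{cor:rm} by more than a constant factor. The first term gives a strict separation.

\begin{corollary}
Fix $0<\alpha\le1/3$ and $\beta\ge1$, and let $r=K^{1-\alpha}$ with $K\to\infty$. Every multicast scheme with at most $K^\beta$ files and functions per round has $L\ge c\alpha/\beta$. The Reed--Muller scheme has $L\to0$ with at most $K$ of each. \hfill$\square$
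\end{corollary}

\begin{table}[t]
\caption{Bounds on $\ln N$ for a large gain $g$, with $K$ and $T$ large enough}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Shuffle & Necessary & Sufficient\\ \hline
Disjoint multicast & $2^{\Omega(g)}\ln\frac1\mu$ & $2^{O(g)}\ln\frac1\mu$\\
Multicast & $\Omega(g\ln\frac1\mu+g^2\ln g)$ & $2^{O(g)}\ln\frac1\mu$\\
Arbitrary & $\Omega(\ln\frac1\mu+g)$ & $O(\ln\frac1\mu+g^2\ln g)$
\end{tabular}
\end{table}

Table~\ref{tab} collects the bounds. The first row is tight up to the constant in the exponent. The last row is tight in order when $\ln(1/\mu)\ge g^2\ln g$. We have not closed the remaining gaps. The constructions are asymptotic: their gains grow slowly, and we claim no improvement for small networks.

\appendices

\section{Proof of Proposition~\ref{prop:any}}

Fix $\Kc\subseteq[K]$. Let $\Sc=\Sc_t(q)\cap\Kc$ and $\Sc'=\Sc_{t-1}(n)\cap\Kc$ for independent uniform $q$ and $n$. We first show that
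\begin{equation}\label{eq:acyclic}
L_t\ge\E\frac{|\Sc\setminus\Sc'|}{|\Sc\cup\Sc'|},
\end{equation}
where $0/0=0$. Order $\Kc$, and mark $v_{q,n}$ if the first node of $\Sc\cup\Sc'$ lies in $\Sc\setminus\Sc'$. Fix the values of the unmarked IVs. Every marked IV that a node of $\Kc$ maps is needed by an earlier node. By running the decoders in order, we thus recover all marked IVs from the broadcast. So $L_t$ is at least the marked fraction. Averaging over the orders gives (\ref{eq:acyclic}).

For part 1), take $\Kc=[K]$. Then $|\Sc\cup\Sc'|\le2|\Sc|$, and each node of $\Sc$ is outside $\Sc'$ with probability at least $1-\mu$.

For part 2), fix a round $b$ and let $\Kc$ consist of one holder of each item of layer $b$, so that $|\Kc|\le N$. Let $h_t$ be the least integer such that at least $3/4$ of the items of layer $t$ have at most $h_t$ holders in $\Kc$. Then $h_b\ge1$ and $h_t\le N$. We have $\Pr\{|\Sc|\ge h_t\}\ge1/4$, and $\Pr\{k\notin\Sc',\,|\Sc'|\le h_{t-1}\}\ge1/4$ for each $k$. If $h_t\ge1$, then (\ref{eq:acyclic}) gives
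\[
L_t\ge\frac1{16}\cdot\frac{h_t}{h_t+h_{t-1}} .
\]
So $L_t\le1/48$ forces $h_{t-1}\ge2h_t$. This cannot hold in all of $\lfloor\log_2N\rfloor+1$ consecutive rounds ending at $b$. Since $b$ is arbitrary, the claim follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:mc}}\label{app:mc}

\subsection{Preliminaries}

Call an interval of rounds $a,\ldots,b$ {\em cheap} if $\sum_{t=a}^bL_t\le1/30$. If every cheap interval has $b-a\le\omega$, then any $\lfloor\omega\rfloor+2$ consecutive rounds cost more than $1/30$, and
\begin{equation}\label{eq:window}
L\ge\frac1{30(\omega+2)} .
\end{equation}
It therefore suffices to bound the length of a cheap interval.

In round $t\ge1$, node $k$ must learn a fraction $p_t(k)(1-p_{t-1}(k))$ of all IVs. Hence
\begin{equation}\label{eq:single}
p_t(k)\le2L_t ,
\end{equation}
and in particular $L_t>0$.

Finally, let $U$ be a uniform item of layer $t$, and let $\kappa$ be a random node that holds $U$ with probability at least $0.9$. If $\kappa$ and $U$ were independent, this probability would be at most $\mu$. The binary entropy of $0.9$ is below $0.33$, so data processing for divergence gives
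\begin{equation}\label{eq:fano}
I(\kappa;U)\ge0.9\ln\frac1\mu-0.33\ge0.4\ln\frac1\mu .
\end{equation}

\subsection{A Recursion Across Rounds}

Fix a cheap interval $a,\ldots,b$. For $t=b,b-1,\ldots,a$, we construct a joint law of a node $\kappa$ and a uniform item $V$ of layer $t$. We write
\[
I_t=I(\kappa;V)\le\ln N,\qquad \varepsilon_t=\Pr\{\kappa\notin\Sc_t(V)\}.
\]
For $t=b$, let $\kappa$ be the first holder of $V$, so that $\varepsilon_b=0$. We will show that for $a<t\le b$,
\begin{align}
\varepsilon_{t-1}&\le\varepsilon_t+2L_{t-1}+L_t,\label{eq:err}\\
I_t&\ge I_{t-1}+\frac{I_{t-1}^2}{2\ln N}+\frac12\ln\frac1{L_t}.\label{eq:rec}
\end{align}

Given $(\kappa,V)$ for layer $t$, draw an independent uniform item $U$ of layer $t-1$ and a uniform bit position $B$ of $v_{V,U}$. Then $B$ is uniform over all $\Lambda=N_tN_{t-1}T$ positions, and $I(\kappa;B)=I_t$. If $\kappa$ needs and lacks $B$, let $Z$ be the index of the first group that contains $B$ and is decoded by $\kappa$. Otherwise let $Z=0$, and put $\ell_0=\Lambda$. By (\ref{eq:single}) and the earlier instances of (\ref{eq:err}),
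\[
\Pr\{Z=0\}\le\varepsilon_t+2L_{t-1}\le0.1 .
\]
Given $Z$, draw $\kappa_1,\kappa_2,\ldots$ independently from the conditional law of $\kappa$, and independently of everything else. The pair for layer $t-1$ is $(\kappa_1,U)$.

{\em Step 1: the error.} If $Z=z\ne0$, then $\kappa_1$ decodes $\Gamma_z$. By (\ref{eq:count}), a fixed node that decodes $\Gamma_z$ lacks at most $\ell_z$ of its positions, and $B$ equals each position with probability $1/\Lambda$. Hence
\[
\Pr\{Z\ne0,\ \kappa_1\text{ lacks }B\}\le\sum_{z\ne0}\frac{\ell_z}\Lambda=L_t .
\]
This proves (\ref{eq:err}).

{\em Step 2: the information in the group.} The index $Z$ is a function of $(\kappa,B)$. Given $(\kappa,Z)$, there are at most $\ell_Z$ possibilities for $B$. Therefore
\[
\ln\Lambda-I_t=H(B|\kappa)\le H(Z|\kappa)+\E\ln\ell_Z .
\]
Compare the law of $Z$ with the law that gives mass $1/2$ to $0$ and mass $\ell_z/(2L_t\Lambda)$ to $z\ne0$. Gibbs' inequality gives
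\[
H(Z)\le\ln2+\Pr\{Z\ne0\}\ln L_t+\ln\Lambda-\E\ln\ell_Z .
\]
Combining the two bounds and using $L_t\le1/30$, we get
\begin{equation}\label{eq:group}
I(\kappa;Z)\le I_t+\ln2-0.9\ln\frac1{L_t}\le I_t-\frac12\ln\frac1{L_t}.
\end{equation}

{\em Step 3: the loss from group to file.} Put
\[
\delta=I(\kappa_1;Z|U)=I(\kappa;Z)-I_{t-1}\ge0,
\]
and write $\kappa^i=(\kappa_1,\ldots,\kappa_i)$. The pairs $(\kappa_{i+1},\kappa^i)$ and $(\kappa,\kappa^i)$ have the same law, and $\kappa$ is independent of $U$. Thus
\[
I(\kappa_{i+1};\kappa^i)\le I(\kappa;\kappa^i|U)\le I(Z;\kappa^i|U)\le i\delta .
\]
It follows that $I(U;\kappa_{i+1}|\kappa^i)\ge I_{t-1}-i\delta$, and so
\[
\ln N\ge I(U;\kappa^j)\ge jI_{t-1}-\binom j2\delta
\]
for every $j$. If $I_{t-1}>0$, take $j=\lceil2\ln N/I_{t-1}\rceil\ge2$ to get
\[
\delta\ge\frac{I_{t-1}}{j-1}\ge\frac{I_{t-1}^2}{2\ln N}.
\]
The resulting bound on $\delta$ is trivial if $I_{t-1}=0$. With (\ref{eq:group}), it proves (\ref{eq:rec}).

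\subsection{Solving the Recursion}

By (\ref{eq:err}), $\varepsilon_a\le0.1$, so (\ref{eq:fano}) gives $I_a\ge0.4\ln(1/\mu)$. Since $I_{t-1}\le\ln N$, the recursion (\ref{eq:rec}) implies
\[
\frac1{I_{t-1}}-\frac1{I_t}\ge\frac1{2\ln N+I_{t-1}}\ge\frac1{3\ln N}.
\]
Summing gives
\begin{equation}\label{eq:tail}
b-t\le\frac{3\ln N}{I_t}\qquad(a\le t\le b).
\end{equation}
For $t=a$, this yields $b-a\le7.5\rho$.

Next, let $j=\lfloor(b-a)/2\rfloor$ and suppose $j\ge1$. By (\ref{eq:rec}) and Jensen's inequality,
\[
I_{a+j}\ge\frac12\sum_{t=a+1}^{a+j}\ln\frac1{L_t}\ge\frac j2\ln(30j).
\]
Now (\ref{eq:tail}) with $t=a+j$ gives $j^2\ln(30j)\le6\ln N$. Hence $b-a=O(\sqrt{\ln N/\ln\ln N})$. Both terms of the theorem follow from (\ref{eq:window}). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dis}}

With disjoint groups, the group of a bit does not depend on the receiver. This lets us link the layers by a Markov chain. Mutual information need not fall by a constant factor in each step of this chain, but the following quantity does.

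\subsection{An Information Inequality}

For finite random variables $W$ and $X$, define
\begin{equation}
\Psi(W;X)=\sup_Y\frac{I(W;Y)^2}{I(X;Y)},
\end{equation}
where $Y$ ranges over finite random variables such that $W-X-Y$ is a Markov chain, and $0/0=0$. Taking $Y=X$, and using data processing, we see that
\begin{equation}\label{eq:psi}
\frac{I(W;X)^2}{H(X)}\le\Psi(W;X)\le H(W).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $W-U-Z-V$ be a Markov chain of finite random variables. Suppose there is a triple $(U^\circ,Z,V^\circ)$ in which $U^\circ$ and $V^\circ$ are independent, $(U^\circ,Z)$ has the law of $(U,Z)$, and $(Z,V^\circ)$ has the law of $(Z,V)$. Then
\[
\Psi(W;V)\le0.99\,\Psi(W;U).
\]
\hfill$\square$
\end{lemma}

The proof uses conditionally independent copies of random variables, the device of Zhang and Yeung \cite{zy}.

\begin{IEEEproof}
Write $\Psi=\Psi(W;U)$. If $Y'$ is generated from $Z$ by any channel, then $W-U-Y'$ is a Markov chain, and
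\begin{equation}\label{eq:test}
I(W;Y')^2\le\Psi\,I(U;Y')\le\Psi\,I(Z;Y').
\end{equation}
Suppose the lemma fails. Then some $Y$ generated from $V$ has $A=I(W;Y)$ and $R=I(V;Y)$ with $A^2>0.99\,\Psi R$. Here $R\ge A>0$, and $\Psi>0$ by (\ref{eq:test}). Thus
\begin{equation}\label{eq:contra}
\Psi<\frac{A^2}{0.99R},\qquad I(U;Y)\ge\frac{A^2}\Psi>0.99R .
\end{equation}
Given $Z$, draw $Y_1$ and $Y_2$ independently from the conditional law of $Y$. We derive incompatible bounds on $I(Y_1;Y_2)$.

{\em Upper bound.} The law of $(Z,Y_1,Y_2)$ can be realized on the triple $(U^\circ,Z,V^\circ)$ by generating $Y_1$ from $Z$ and $Y_2$ from $V^\circ$. Since $U^\circ$ and $V^\circ$ are independent,
\begin{align*}
I(Y_1;U^\circ)+I(Y_1;V^\circ)&\le I(Y_1;U^\circ,V^\circ)\\
&\le I(Y_1;Z)\le R .
\end{align*}
The first term equals $I(U;Y)$. By (\ref{eq:contra}),
\begin{equation}\label{eq:small}
I(Y_1;Y_2)\le I(Y_1;V^\circ)<0.01R .
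\end{equation}

{\em Lower bound.} Now generate $\mathbf Y=(Y_1,Y_2)$ from $Z$ in the chain $W-U-Z$, and put $A'=I(W;\mathbf Y)$. We have $I(Z;\mathbf Y)\le2R$, so (\ref{eq:test}) and (\ref{eq:contra}) give $A'<1.43A$.

Given $\mathbf Y$, draw $W_1,W_2,\ldots$ independently from the conditional law of $W$, and independently of everything else. Let $C_j=(W_1,\ldots,W_j)$, with $C_0$ constant, and let $E_j=I(W;C_j)$. Then $I(Z;C_j)\le I(\mathbf Y;C_j)\le jA'$. For $0\le j<R/(10A)$, (\ref{eq:test}) and (\ref{eq:contra}) give
\[
E_j^2\le\Psi jA'<\frac{1.43}{9.9}A^2,\quad\text{so}\quad E_j<0.39A .
\]
Put $F_j=I(Y_1;Y_2|C_j)$. The triples $(W_{j+1},\mathbf Y,C_j)$ and $(W,\mathbf Y,C_j)$ have the same law, so $F_{j+1}=I(Y_1;Y_2|C_j,W)$. By the chain rule, for the same $j$,
\begin{align*}
F_j-F_{j+1}&=I(W;Y_1|C_j)+I(W;Y_2|C_j)\\
&\qquad-I(W;\mathbf Y|C_j)\\
&\ge2(A-E_j)-(A'-E_j)\\
&=2A-A'-E_j>0.18A .
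\end{align*}
There are at least $R/(10A)$ such integers $j$, and every $F_j$ is nonnegative. Summing gives $I(Y_1;Y_2)=F_0>0.018R$, which contradicts (\ref{eq:small}).
\end{IEEEproof}

\subsection{The Markov Chain of a Scheme}

Fix a cheap interval $a,\ldots,b$. In each round, collect the bits that belong to no group, if there are any, into one more group with $\ell_z=0$. No node both needs and lacks such a bit.

Draw a uniform item $U_b$ of layer $b$, and let $\kappa$ be its first holder. For $t=b,\ldots,a+1$, obtain $U_{t-1}$ from $U_t$ as follows, with fresh randomness.
\begin{enumerate}
\item Draw a uniform item $U^\circ$ of layer $t-1$ and a uniform bit position $B$ of $v_{U_t,U^\circ}$. Let $Z_t$ be the group of $B$.
\item Draw a uniform position $B'$ in $\Gamma_{Z_t}$, and let $U_{t-1}$ be the file of $B'$.
\end{enumerate}
By induction, $B$ and $B'$ are uniform over all positions, and every $U_t$ is uniform. The sequence
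\[
U_a-Z_{a+1}-U_{a+1}-\cdots-Z_b-U_b
\]
is a Markov chain. In round $t$, the pair $(U^\circ,Z_t)$ has the law of $(U_{t-1},Z_t)$, and $U^\circ$ is independent of $U_t$. So Lemma~\ref{lem:psi} applies to each step, with $W=U_a$ and $V^\circ=U_t$. Together with (\ref{eq:psi}), it gives
\begin{equation}\label{eq:decay}
I(U_a;U_b)^2\le0.99^{\,b-a}(\ln N)^2 .
\end{equation}

On the other hand, $\kappa$ probably holds $U_a$. By (\ref{eq:single}), it holds the item $U^\circ$ of round $t$ with probability at most $2L_{t-1}$. If it holds $U_t$ but not $U^\circ$, it needs and lacks $B$. It then decodes $\Gamma_{Z_t}$, the only group containing $B$. By (\ref{eq:count}), it lacks $B'$ with conditional probability at most $\ell_{Z_t}/|\Gamma_{Z_t}|$. Since $B$ is uniform, this ratio has mean at most $L_t$. Therefore
\[
\Pr\{\kappa\notin\Sc_a(U_a)\}\le\sum_{t=a+1}^b(2L_{t-1}+L_t)\le0.1 .
\]
The node $\kappa$ is a function of $U_b$, so (\ref{eq:fano}) gives $I(U_a;U_b)\ge0.4\ln(1/\mu)$. Comparing this with (\ref{eq:decay}), we obtain
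\[
b-a\le200\ln(2.5\rho).
\]
The theorem follows from (\ref{eq:window}) and Theorem~\ref{thm:ach}. \hfill$\blacksquare$

\end{document}
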